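# ONE ASCENT STEP: THE EXCEPTIONAL TIME SCALE OF BELLMAN RESIDUAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Debiased Bellman Residual Minimization (BRM) alternates descent on a Q-function with ascent on an auxiliary function, and existing theory requires the ascent to be much faster than the descent. We ask which speed ratios $K$ work for `Off-GLADIUS`, whose auxiliary function predicts the next value. The set of such ratios turns out to be disconnected. In the tabular case, $K=1$ converges globally on every MDP and every data distribution of full support, and no other ratio does. For discount factors near one and sampling probabilities at least $m$, the convergent ratios form two islands, $|K-1|\lesssim m$ and $K\gtrsim 1/m$, both sharp in $m$. With importance ratios at most $W$, the locally stable ratios are exactly $\{1\}\cup[2\sqrt{\gamma W}-1,\infty)$. The isolated point exists because, at equal speeds, descent–ascent is semi-gradient Q-learning driven by a vanishing input. For the same reason, it is lost under linear function approximation.

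## 1 INTRODUCTION

Offline reinforcement learning (RL) estimates an optimal value function from logged transitions. BRM does so by minimizing the squared Bellman error, and so promises to avoid the instability of semi-gradient methods (Baird, 1995). Removing the double-sampling bias makes BRM a minimax problem (Antos et al., 2008; Dai et al., 2018), whose landscape satisfies a Polyak–Łojasiewicz (PL) condition (Kang et al., 2025).

`Off-GLADIUS` (Anonymous, 2026) solves this problem with $K_\xi$ ascent steps per descent step. Its convergence theorem uses equal step sizes, leaves $K_\xi$ unspecified, and imports the step-size regime of Yang et al. (2020). That regime needs a large, instance-dependent separation of time scales, as does the analysis of Kang and Jang (2025). The experiments use $K_\xi\in\{5,10\}$ and find that performance is not monotone in $K_\xi$. We therefore ask:

*For which numbers of ascent steps does BRM converge, and are more steps always safer?*

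More steps are not always safer. Writing $K$ for the ratio of ascent speed to descent speed, our contributions are as follows:

- We prove that the tabular algorithm with $K=1$ converges from every initialization at rate $O(1/t)$, with no projection and no boundedness assumption. To our knowledge, this is the first global guarantee for descent–ascent on this objective at an instance-independent ratio.
- We determine the width of the convergent window around $K=1$ and the size of the gap above it.
- We determine the locally stable ratios exactly, for tables and for linear classes.
- We show that good coverage does not close the gap. Every $K\ge2$ can oscillate forever on data generated by the optimal policy itself.

Sections 2–4 give the setting, the objective and the algorithm. Section 5 states the results, and Section 6 works through a small instance. Appendix A contains the proofs, and Appendix B discusses related work.

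## 2 PROBLEM SETTINGS

### 2.1 Setup

**Markov Decision Process (MDP).** We consider finite MDPs with reward $r$, discount $\gamma\in(0,1)$ and temperature $\lambda>0$. Action sets may depend on the state. The kernel $P$ may be substochastic, with the missing mass representing termination at value zero. Let $\mathcal Z$ be the set of state–action pairs.

**Policy and Value Functions.** For $Q\in\mathbb R^{\mathcal Z}$, define
$$V^Q(s)=\lambda\log\sum_a e^{Q(s,a)/\lambda},\qquad \pi^Q(a\mid s)=e^{(Q(s,a)-V^Q(s))/\lambda},\qquad \mathcal TQ=r+\gamma PV^Q.$$
The operator $\mathcal T$ is a $\gamma$-contraction in the sup norm. Its fixed point is $Q^*$, and $\pi^*=\pi^{Q^*}$. The Bellman residual is $b_Q=\mathcal TQ-Q$. The Jacobian of $\mathcal T$ is
$$M_Q\big((s,a),(s',a')\big)=\gamma P(s'\mid s,a)\,\pi^Q(a'\mid s'),$$
a nonnegative matrix with row sums at most $\gamma$. We write $M_*=M_{Q^*}$.

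### 2.2 Offline Reinforcement Learning

An *instance* is an MDP together with the normalized discounted occupancy $\mu$ of a behavior policy $\pi_b$, where $\mu_{\min}:=\min\mu>0$. Let $D=\operatorname{diag}(\mu)$. A positive weight vector is proportional to such an occupancy exactly when
$$\sum_a\mu(s',a)\ \ge\ \gamma\sum_{s,a}\mu(s,a)P(s'\mid s,a)\quad\text{for all }s'.\tag{1}$$
The slack in (1) is proportional to the initial distribution.

To isolate optimization error, we draw mini-batches independently from $\mu$ and $P$. Sampling from a fixed dataset amounts to running on its empirical MDP. Our global convergence proofs do not use (1), so they cover that case whenever every pair has been logged.

## 3 BELLMAN RESIDUAL MINIMIZATION (BRM)

Let $\hat{\mathcal T}Q=r(s,a)+\gamma V^Q(s')$. Given an auxiliary function $\xi$, set $y=r+\gamma\xi$. The debiased objective is
$$\min_Q\max_\xi\ \mathbb E\big[(\hat{\mathcal T}Q-Q)^2-(\hat{\mathcal T}Q-y)^2\big].\tag{2}$$
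The inner maximum is attained at $y=\mathcal TQ$ and equals $\mathbb E_\mu[b_Q^2]$. The following identity indicates why equal speeds are special.

**Lemma 3.1 (Tied players).** *Let $Q=f_{\theta}$ and $y=f_{\theta'}$ for any differentiable architecture $f$. If $\theta=\theta'$, then on every sample the descent direction in $\theta$ and the ascent direction in $\theta'$ both equal $2(\hat{\mathcal T}Q-Q)\nabla Q$.*

*Proof.* The two directions are $2(\hat{\mathcal T}Q-Q)\nabla Q-2(y-Q)\nabla\hat{\mathcal T}Q$ and $2(\hat{\mathcal T}Q-y)\nabla y$. Set $y=Q$. □

Thus simultaneous descent–ascent with a common initialization, batch and step size is exactly semi-gradient soft Q-learning.

## 4 ALGORITHM

**Algorithm 1** `Off-GLADIUS` (Anonymous, 2026). At iteration $t$:

1. Take $K_\xi$ gradient steps of size $\tau_{2,t}$ in $\xi$ to decrease the mini-batch mean of $(V^Q(s')-\xi(s,a))^2$, using a fresh batch for each.
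2. Take one gradient step of size $\tau_{1,t}$ in $Q$ on a fresh mini-batch estimate of (2).

We use $\tau_{1,t}=\tau_t=c_1/(c_2+t)$ and a constant ratio
$$K:=K_\xi\,\tau_{2,t}/\tau_{1,t}.$$
With equal step sizes, $K$ is the number of ascent steps.

Put $h=y-Q$. By the gradients in Lemma 3.1, the mean dynamics of the tabular algorithm, in the clock $2\sum_t\tau_t$, are
$$\dot Q=Db_Q-M_Q^\top Dh,\qquad \dot y=KD(b_Q-h).\tag{3}$$
We call (3) the *flow*. Scaling $\mu$ only rescales its time. Subtracting the two equations gives
$$\dot h=-(I-M_Q)^\top Dh+(K-1)D(b_Q-h).\tag{4}$$

For linear classes $Q=\Phi\theta_1$ and $\xi=\Phi\theta_2$, both right-hand sides of (3) are multiplied by $\Phi\Phi^\top$. We call $\Phi$ *admissible* if it has full column rank, its range contains $Q^*$ and $r$, and $\Phi^\top D(I-M_*)\Phi$ is invertible. Every invertible $\Phi$ is admissible, and $\Phi=I$ is the tabular case.

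## 5 THEORETICAL ANALYSIS

**Theorem 5.1 (Global convergence at equal speeds).** *Consider any tabular instance, let $\delta=(1-\gamma)\mu_{\min}$, and suppose*
$$|K-1|\le(1-\gamma)^2\mu_{\min}/16.$$
*From every initialization:*

*(i) Along the flow, $\|Q-Q^*\|_\infty+\frac4{1-\gamma}\|h\|_1$ is at most $e^{-\delta t/2}$ times its initial value.*

*(ii) If $c_1>2/\delta$, then Algorithm 1 converges to $Q^*$ almost surely, and $\mathbb E\|Q_t-Q^*\|_\infty^2=O(1/t)$.*

Let $\mathcal K_\gamma(m)$ be the set of $K>0$ for which the tabular flow converges to $(Q,y)=(Q^*,Q^*)$ from every initialization, on every instance with discount $\gamma$ and $\mu_{\min}\ge m$.

**Theorem 5.2 (Two islands).** *For every $\gamma$ and $m$,*
$$\mathcal K_\gamma(m)\supseteq\big\{|K-1|\le(1-\gamma)^2m/16\big\}\cup\big\{K\ge1/m\big\}.$$
*There are absolute constants $\gamma_0<1$ and $C$ such that, for each $\gamma\ge\gamma_0$, some $c_\gamma>0$ satisfies*
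$$\mathcal K_\gamma(m)\subseteq\big\{|K-1|\le Cm\big\}\cup\big\{K\ge c_\gamma/m\big\}\qquad\text{for all }m.$$

Near the solution, the same structure can be located exactly.

**Theorem 5.3 (Exact local phase diagram).** *Fix $\gamma\in(0,1)$, $W>1$ and $K>0$. Consider all instances with $\pi^*(a\mid s)\le W\pi_b(a\mid s)$ for every $(s,a)$.*

*(i) The tabular flow is locally exponentially stable on all of them if and only if $K=1$ or $K\ge2\sqrt{\gamma W}-1$.*

*(ii) The flow is locally exponentially stable on all of them, for every admissible $\Phi$, if and only if $K\ge2\sqrt{\gamma W}-1$.*

*In each failing case, some instance has a Jacobian eigenvalue with positive real part. In (ii), $\Phi$ can be taken invertible.*

By the center-stable manifold theorem (Shub, 1987), such an eigenvalue means that the initializations converging to the solution form a null set. Letting $W\to\infty$ shows that, for every $\gamma$, the only ratio that works on all tabular instances is $K=1$. No ratio works for all linear classes, even among classes that contain every function.

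The local threshold depends only on $\gamma W$. No global threshold of that kind exists.

**Theorem 5.4 (Oscillation on optimal data).** *There are absolute constants $\gamma_0<1$ and $C$ with the following property. For every $\gamma\ge\gamma_0$ and $K\ge2$, there is a tabular instance with $\pi_b=\pi^*$, $|r|\le1$, at most $CK$ states and $\mu_{\min}\ge c_\gamma/K$, where $c_\gamma>0$ depends only on $\gamma$. From a nonempty open set of initializations, the flow on this instance is bounded and*
$$\limsup_{t\to\infty}\ \big(Q_t-Q^*\big)(s,a)\ge\tfrac12$$
*at a pair with $\mu(s,a)\ge1/C$. For every $c_1$, the same holds for Algorithm 1 with probability tending to one as $c_2\to\infty$.*

This instance is realizable and has concentrability coefficient one. The imported step-size regime in Anonymous (2026) is therefore a substantive hypothesis, which no fixed $K_\xi\ge2$ can replace.

**Sketch of Proof.**

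*(I) Decoupling.* At $K=1$, the residual disappears from (4). The gap $h$ then contracts in $\ell_1$, whatever $Q$ does. What remains of (3) is Q-learning, which contracts in $\ell_\infty$.

*(II) A damped oscillator.* The linearized flow is a second-order system with symmetric damping. Positive damping gives the threshold $2\sqrt{\gamma W}-1$. On long layered MDPs, negative damping produces unstable modes unless a boundary coefficient vanishes, and that coefficient is proportional to $K-1$.

*(III) An averaged landscape.* Many rarely sampled states with common successors sustain a weakly damped oscillation. Over each period, the flow descends a loss averaged along the oscillation. This averaged loss can have a spurious basin even though the Bellman residual has none.

**Remark 5.5.** The exceptional ratio comes from the way `Off-GLADIUS` parameterizes its auxiliary function. Running descent–ascent in $(Q,y)$ on $\mathbb E_\mu[2hb_Q-h^2]$ with $h=y-\vartheta Q$ gives
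$$\dot h=-\vartheta(I-M_Q)^\top Dh+(K-\vartheta^2)D(b_Q-h).$$
Objective (2) is the case $\vartheta=1$. An auxiliary function that predicts the residual has $\vartheta=0$, and then no positive ratio produces the cancellation.

## 6 A WORKED INSTANCE

We ran no experiments, but the following instance can be checked by hand. Take one state with 61 self-looping actions and $\gamma=0.99$. One action is much better than the rest and is logged with probability $8/68$. Each other action is logged with probability $1/68$.

With equal step sizes, Theorem 5.2 gives global convergence for $K_\xi=1$ and for $K_\xi\ge68$. For $K_\xi=2$, as the reward gap grows, Lemma A.4 gives the rescaled characteristic factor
$$z^4+11.16z^3+85.2988z^2+957.2544z+0.0256.$$
Since $11.16\times85.2988<957.2544$, it has a root with positive real part. Adding a second ascent step thus changes convergence from every initialization into convergence from almost none.

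## 7 CONCLUSION

The convergence of BRM is not monotone in the number of ascent steps. A single step is universally safe for tables because it reduces the algorithm to Q-learning. Beyond a narrow window, a global guarantee returns only at a ratio of order $1/\mu_{\min}$.

Our results concern finite MDPs, full-support data and plain gradient steps, so they do not explain experiments run with Adam. The constants in Theorem 5.4 are large, and we have not determined the sharp dependence on $1-\gamma$ in Theorem 5.2.

## A TECHNICAL PROOFS

Throughout, $|\cdot|$ is the Euclidean norm.

### A.1 Proof of Theorem 5.1

Let $e=Q-Q^*$ and $Y=(e,h)$, and write the flow as $\dot Y=F(Y)$. Define $\|Y\|_\circ=\|e\|_\infty+\frac4{1-\gamma}\|h\|_1$.

*Step 1 (contraction).* Put $(e^+,h^+)=Y+F(Y)$. By (3) and (4),
$$e^+=(I-D)e+D(\mathcal TQ-\mathcal TQ^*)-M_Q^\top Dh,$$
$$h^+=(I-D)h+M_Q^\top Dh+(K-1)D(b_Q-h).$$
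We have $\|M_Q^\top Dh\|_1\le\gamma\|Dh\|_1$ and $\|Db_Q\|_1\le2\|e\|_\infty$. Hence
$$\|e^+\|_\infty\le(1-\delta)\|e\|_\infty+\|Dh\|_1,$$
$$\|h^+\|_1\le\|h\|_1-(1-\gamma)\|Dh\|_1+|K-1|\big(2\|e\|_\infty+\|Dh\|_1\big).$$
Since $|K-1|\le(1-\gamma)\delta/16$,
$$\|Y+F(Y)\|_\circ\le(1-\tfrac\delta2)\|e\|_\infty+\tfrac4{1-\gamma}\|h\|_1-2\|Dh\|_1\le(1-\tfrac\delta2)\|Y\|_\circ.$$
By convexity, $\|Y+\tau F(Y)\|_\circ\le(1-\tau\delta/2)\|Y\|_\circ$ for $\tau\in[0,1]$. Letting $\tau\to0$ proves (i).

*Step 2 (one iteration).* All sample gradients grow at most linearly in $Y$. For fixed $Q$, they are affine in $\xi$ with bounded coefficients. Moreover, $Q$ is fixed during the ascent steps. One iteration therefore has the form
$$Y_{t+1}=Y_t+2\tau_t\big(F(Y_t)+\Xi_t+\Xi'_t\big),\tag{5}$$
where $\Xi_t$ is a martingale difference, $|\Xi_t|\le C(1+|Y_t|)$ and $|\Xi'_t|\le C\tau_t(1+|Y_t|)$. Here $C$ may depend on the instance and on $K_\xi$ and $c_1$.

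*Step 3 (a smooth norm).* The norm is polyhedral, so $\|Y\|_\circ=\|LY\|_\infty$ for some matrix $L$. Choose $p\ge2$ such that $\|LY\|_p\le(1+\delta/4)\|Y\|_\circ$ for all $Y$. Then $\mathcal W(Y)=\|LY\|_p^2$ is convex with Lipschitz gradient, and Step 1 gives
$$\nabla\mathcal W(Y)\cdot F(Y)\le\mathcal W(Y+F(Y))-\mathcal W(Y)\le-\tfrac\delta4\mathcal W(Y).$$
By (5),
$$\mathbb E[\mathcal W(Y_{t+1})\mid Y_t]\le(1-\tfrac\delta2\tau_t+C\tau_t^2)\,\mathcal W(Y_t)+C\tau_t^2.$$
Since $c_1\delta/2>1$, this recursion gives $\mathbb E\mathcal W(Y_t)=O(1/t)$. Since $\sum\tau_t^2<\infty$, the nonnegative almost-supermartingale $\mathcal W(Y_t)$ converges almost surely (Robbins and Siegmund, 1971). By Fatou's lemma, its limit is zero. □

### A.2 Proof of Theorem 5.3

For admissible $\Phi$, define
$$\Sigma=\Phi^\top D\Phi,\qquad A=\Phi^\top D(I-M_*)\Phi,\qquad G=(K-1)\Sigma+A+A^\top.$$

**Lemma A.1 (Oscillator form).** *The Jacobian at the solution has characteristic polynomial $\det(z^2I+zG+KAA^\top)$. If $G\succ0$, all its roots have negative real part.*

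*Proof.* Write $Q-Q^*=\Phi\theta$ and $h=\Phi u$. The linearized equations are
$$\dot\theta=-A\theta-(\Sigma-A^\top)u,\qquad \dot u=-(K-1)(A\theta+\Sigma u)-A^\top u.$$
For $K\ne1$, replace $\theta$ by $v=((K-1)\theta-u)/K$. Then $\dot v=A^\top u$ and $\dot u=-KAv-Gu$, which gives the determinant. The case $K=1$ follows by continuity.

A root satisfies $z^2+z\,x^*Gx+K|A^\top x|^2=0$ for some complex unit vector $x$. If $G\succ0$, this quadratic has positive coefficients, so $\operatorname{Re}z<0$. □

**Lemma A.2 (Damping threshold).** *Let $\chi=\max_{f\ne0}f^\top DM_*f/f^\top Df$. If $K>2\chi-1$, the solution is locally exponentially stable for every admissible $\Phi$. If $K<2\chi-1$, some invertible $\Phi$ gives an eigenvalue with positive real part. If $\pi^*\le W\pi_b$, then $\chi<\sqrt{\gamma W}$.*

*Proof.* We have $G=\Phi^\top G_0\Phi$ with $G_0=(K+1)D-DM_*-M_*^\top D$. The first claim follows from Lemma A.1.

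For the second, take $f$ with $f^\top G_0f<0$ and let $\Phi=(ff^\top+\epsilon I)^{1/2}$. For small $\epsilon>0$, the eigenvalues sum to $-\operatorname{tr}G>0$.

For the third, draw $Z\sim\mu$ and draw its successor $Z'$ under $P$ and $\pi^*$. Set $f(Z')=0$ on termination. Equation (1) and $\pi^*\le W\pi_b$ give $\gamma\,\mathbb Ef(Z')^2\le W\,\mathbb Ef(Z)^2$. By Cauchy–Schwarz,
$$f^\top DM_*f=\gamma\,\mathbb E[f(Z)f(Z')]\le\sqrt{\gamma W}\,f^\top Df.$$
Suppose equality holds. Then $f$ vanishes at all states where (1) has slack, namely the initial states. Also $f(Z')=cf(Z)$ almost surely for some constant $c$. Every pair is reachable and $\pi^*>0$, so $f=0$. □

**Lemma A.3 (Layered instances).** *If $0<K<2\sqrt{\gamma W}-1$, some instance with $\pi^*\le W\pi_b$ has $2\chi-1>K$. If also $K\ne1$, it can be chosen so that the tabular Jacobian has an eigenvalue with positive real part.*

*Proof. Step 1 (construction).* Choose $p_b\in(1/W,1)$ such that $\gamma p_b$ is rational and $\beta:=\sqrt{\gamma/p_b}$ satisfies $2\beta>K+1$. Take $L$ layers of states, with sizes $n_{\ell+1}=\gamma p_bn_\ell$.

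Each state has two actions. The action *go* moves uniformly to the next layer, or terminates from the last layer. The action *exit* terminates. Their rewards are $\lambda\log(1-\rho)$ and $\lambda\log\rho$, so $V^*=0$ and $\pi^*(\text{exit})=\rho$.

Let $\pi_b(\text{go})=p_b$, and start uniformly in layer 1. All states then have equal occupancy, and $\pi^*\le W\pi_b$ for small $\rho$. Both $\chi$ and the spectrum are continuous in $M_*$, so it suffices to analyze the limiting matrix at $\rho=0$.

In that limit, the normalized indicators of the *go* pairs in each layer span a subspace invariant under $D$, $M_*$ and $M_*^\top$. On it, $D=I$ after rescaling time, and $M_*=\beta S$ with $S$ the upper shift. The all-ones vector gives $\chi\ge\beta(L-1)/L$, which proves the first claim for large $L$.

*Step 2 (determinant).* On this subspace, the matrix in Lemma A.1, divided by $z+K$, is tridiagonal. Its off-diagonal entries are $-\beta$. Its last diagonal entry is $z+1$, and the others equal
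$$t(z)=z+1+\frac{K\beta^2}{z+K}.$$
Its determinant satisfies $\Delta_0=1$, $\Delta_1=z+1$ and $\Delta_L=t\Delta_{L-1}-\beta^2\Delta_{L-2}$. Writing $t=2\beta\cos\varphi$ and $x_\pm=\beta e^{\pm i\varphi}$, we obtain
$$(x_+-x_-)\Delta_L=(z+1-x_-)\,x_+^L-(z+1-x_+)\,x_-^L.$$
The two coefficients have product
$$(z+1-x_-)(z+1-x_+)=\frac{\beta^2(1-K)z}{z+K}.\tag{6}$$

*Step 3 (an unstable root).* Choose $\varphi_0\in(0,\pi/2)$ with $2\beta\cos\varphi_0>K+1$. The equation $t(z)=2\beta\cos\varphi_0$ is a quadratic whose roots sum to $2\beta\cos\varphi_0-K-1>0$. One root $z_0$ therefore has positive real part.

Near $z_0$, choose $\varphi(z)$ analytic with $\varphi(z_0)=\varphi_0$. It is nonconstant, and $x_+\ne x_-$. If $K\neq1$, (6) lets us write $(z+1-x_+)/(z+1-x_-)=e^{i\psi(z)}$ with $\psi$ analytic near $z_0$. Then $\Delta_L$ vanishes at every zero of
$$\varphi(z)-\frac{\psi(z)}{2L}-\frac{\pi k}{L},\qquad k\in\mathbb Z.$$
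Choose $k=k_L$ with $\pi k_L/L\to\varphi_0$. These functions converge uniformly near $z_0$ to $\varphi(z)-\varphi_0$. By Hurwitz's theorem, they have zeros tending to $z_0$. □

Lemma A.2 and Theorem 5.1 give the sufficiency claims of Theorem 5.3. Lemmas A.2 and A.3 give the necessity claims. □

### A.3 Proof of Theorem 5.2

**Lemma A.4 (One-state instances).** *There is an absolute constant $C$ with the following property. For $\gamma\ge3/4$ and $K\in(0,2]\setminus\{1\}$, some one-state instance with $\mu_{\min}\ge|K-1|/C$ has a Jacobian eigenvalue with positive real part.*

*Proof.* Take $n+1$ self-looping actions. Give action 0 weight 8 and every other action weight 1. As the reward advantage of action 0 grows, $M_*\to\gamma\mathbf 1e_0^\top$. By continuity, it suffices to treat this limit.

The normalized indicator of the other actions and $e_0$ span a subspace invariant under $D$, $M_*$ and $M_*^\top$. On it,
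$$\Sigma=\begin{pmatrix}1&0\\0&8\end{pmatrix},\qquad A=\begin{pmatrix}1&-\gamma\sqrt n\\0&8(1-\gamma)\end{pmatrix}.$$
With $\sigma=\gamma^2n(K-1)$, Lemma A.1 gives the factor
$$(z+1)(z+K)\big(z^2+8(K+1-2\gamma)z+64K(1-\gamma)^2\big)+\sigma z(z+8K).$$
Write it as $z^4+a_1z^3+a_2z^2+a_3z+a_4$. If all roots have nonpositive real part, it is a product of two quadratics with nonnegative coefficients. This forces $a_2\ge0$ and $a_1a_2\ge a_3$. However, with absolute constants,
$$a_2=\sigma+O(1),\qquad a_1a_2-a_3=(K+9-16\gamma)\sigma+O(1),$$
and $K+9-16\gamma\le-1$. One condition therefore fails once $|\sigma|$ exceeds an absolute constant. Take $n=\lceil C'/|K-1|\rceil$ for a large absolute $C'$, and note that $\mu_{\min}=1/(n+8)$. □

**Lemma A.5 (Fast ascent).** *If $K>\gamma^2|\mathcal Z|$, the tabular flow converges globally.*

*Proof.* We use the potential of Kang and Jang (2025). Put
$$\varepsilon=y-\mathcal TQ,\qquad g=-(I-M_Q)^\top Db_Q,\qquad k=M_Q^\top D\varepsilon.$$
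Then $\dot Q=-g-k$ and $\dot y=-KD\varepsilon$. The function $\mathcal L=\frac12b_Q^\top Db_Q+\frac12\varepsilon^\top D\varepsilon$ satisfies
$$\dot{\mathcal L}=(g-k)\cdot\dot Q-K|D\varepsilon|^2=-|g|^2+|k|^2-K|D\varepsilon|^2.$$
Row and column sums give $\|M_Q\|_2^2\le\gamma^2|\mathcal Z|$, and $\|g\|_1\ge(1-\gamma)\|Db_Q\|_1$. Hence $\mathcal L\to0$ exponentially. Finally, $\|Q-Q^*\|_\infty\le\|b_Q\|_\infty/(1-\gamma)$. □

Since $|\mathcal Z|\le1/\mu_{\min}$, Theorem 5.1 and Lemma A.5 give the first inclusion. Lemma A.4 gives the second inclusion for $K<2$. Theorem 5.4, proved next, gives it for $K\ge2$. □

### A.4 Proof of Theorem 5.4

Fix $\alpha=1/200$ and define
$$p=(p_0,p_1,p_2)=\big(\tfrac14,\tfrac14,\tfrac\alpha{20}\big),\qquad N=\operatorname{diag}\big(1,\tfrac45,1\big),\qquad \sigma=p^\top Np.$$
Let $u=(\frac45p_1,p_2)/\sigma$, so that $u_2/u_1=\alpha/4$. With $\rho=(1+e^{1/(2\lambda)})^{-1}$, set
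$$v(x_3,x_4)=\lambda\log\big(\rho e^{x_3/\lambda}+(1-\rho)e^{x_4/\lambda}\big),$$
$$U(X_1,X_2)=\tfrac{\alpha^2}8X_1^2+\tfrac12\big(v(X_1/2,0)-2X_2\big)^2.$$
For $\zeta=(\bar X,w,J)\in\mathbb R^2\times\mathbb R\times\mathbb R$, define
$$\bar U(\zeta)=\big\langle U\big(\bar X+u(w\cos\varphi-J\sin\varphi)\big)\big\rangle,\qquad R=u_1\sqrt{w^2+J^2},$$
where $\langle\cdot\rangle$ averages over $\varphi\in[0,2\pi]$.

**Lemma A.6 (A spurious averaged basin).** *For every sufficiently small $\lambda$, the function $\bar U$ has a regular value $\ell$ such that*
$$\Omega=\{\bar U<\ell,\ \bar X_1+R>1\}$$
*is nonempty and bounded, and $\bar U>\ell$ on the wall $\{\bar X_1+R=1\}$.*

*Proof.* As $\lambda\to0$, the function $2v(X_1/2,0)/\alpha$ converges uniformly to $\phi(X_1)=(X_1-1)_+/\alpha$. Hence $\sqrt{\bar U}$ converges uniformly. In the limit,
$$\tfrac8{\alpha^2}\bar U=\bar X_1^2+\tfrac12R^2+\Big\langle\big(\phi(\bar X_1+R\cos\varphi)-\tfrac4\alpha\bar X_2-R\cos\varphi\big)^2\Big\rangle.$$
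On the wall, the $\phi$ term vanishes. The right-hand side is then at least $\bar X_1^2+R^2\ge\frac12$.

Now take $R=\frac12$, $\bar X_1=\frac{1+\alpha}2$ and $\frac4\alpha\bar X_2=\langle\phi\rangle$. Along this orbit, $\phi=(\alpha-1+\cos\varphi)_+/(2\alpha)$ lies in $[0,\frac12]$, and $\cos\varphi\ge1-\alpha$ on its support. The right-hand side equals
$$\tfrac{(1+\alpha)^2}4+\tfrac14+\operatorname{Var}\phi-\langle\phi\cos\varphi\rangle\ \le\ \tfrac12+\tfrac\alpha2+\tfrac{\alpha^2}4-\big(\tfrac12-\alpha\big)\langle\phi\rangle.$$
Since $\cos\varphi\ge1-\varphi^2/2$, we have $\langle\phi\rangle\ge\sqrt{2\alpha}/(3\pi)>0.0106$. The value is therefore below $0.498$.

This strict separation persists for small $\lambda$. The function $\bar U$ is smooth and coercive, and Sard's theorem supplies a regular value between the two levels. □

Fix such a $\lambda$, small enough that $\rho\le\alpha^2/4$ and $\lambda\le\frac12$. We next choose a small $\eta>0$, and then take $\iota:=1-\gamma$ sufficiently small in terms of $\eta$. The constants in $O(\cdot)$ below do not depend on $\eta$, $\iota$ or $K\ge2$.

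*Step 1 (the instance).* Put
$$\kappa=\frac K{K-1}\in(1,2],\qquad \omega=\kappa\sigma,\qquad n=\lceil K\eta^{-4}\rceil,\qquad \epsilon=\sqrt{\frac{\omega}{n(K-1)}}.$$
Then $K\epsilon\le2\eta^2$ and $\sqrt\sigma\,\eta^{-2}\le n\epsilon\le3\eta^{-2}$.

There are $n$ entry states and four core states $s_0,\dots,s_3$. Only $s_3$ has two actions. Number the five core pairs as follows.

| Pair | Transition | Weight |
|---|---|---|
| each entry state | to $s_i$ with probability $p_i/\gamma$ for $i\le2$; otherwise terminate | $\epsilon$ |
| 0 (at $s_0$) | stay | $d_0=\iota^{-3/2}$ |
| 1 (at $s_1$) | stay | $d_1=\eta\alpha^2/(4\iota^2)$ |
| 2 (at $s_2$) | to $s_3$ with probability $\iota/\gamma$; otherwise stay | $d_2=\eta/\iota^2$ |
| 3 (at $s_3$) | to $s_1$ with probability $1/(2\gamma)$; otherwise terminate | $d_3=\rho\eta/\iota$ |
| 4 (at $s_3$) | terminate | $d_4=(1-\rho)\eta/\iota$ |

Rewards are zero except for $r_3=\lambda\log\rho$ and $r_4=\lambda\log(1-\rho)$. Thus $|r|\le1$, $V^*=0$, and the weights define $\pi_b=\pi^*$.

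Condition (1) is trivial at entry states and is an equality at $s_3$. At the other states, it reads
$$\iota d_0\ge p_0n\epsilon,\qquad \iota d_1\ge p_1n\epsilon+d_3/2,\qquad 2\iota d_2\ge p_2n\epsilon.$$
These hold for small $\iota$. After normalization, $\mu_{\min}\ge c_\gamma/K$, and the mass of pair 1 is bounded below by an absolute constant. We continue with the unnormalized weights.

*Step 2 (equations).* Let $x,y\in\mathbb R^5$ now denote the core coordinates of $Q-Q^*$ and $y-Q^*$. Restrict $D$ and $M=M_Q$ to the core. The core residual is
$$b=\big(-\iota x_0,\ -\iota x_1,\ \iota(v(x_3,x_4)-2x_2),\ \tfrac12x_1-x_3,\ -x_4\big).$$
As $\iota\to0$, $\|M\|_2^2\to5/4$ uniformly in $x$, so we may assume $\|M\|_2^2\le3/2$.

Let $q$ and $\bar y$ be the averages of $Q$ and $y$ over the entry states, and put $J=n\epsilon(\bar y-q)$. Deviations from these averages decay exponentially and affect nothing else. Pad $p$ with zeros when needed, and define
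$$\varepsilon=y-x-b,\qquad H_{\rm s}=\tfrac12\sum_{i\le2}d_ib_i^2,\qquad H_{\rm f}=\tfrac12\sum_{i\ge3}d_ib_i^2,$$
$$g=\nabla H_{\rm f},\qquad f=-\nabla H_{\rm s}-pJ.$$
The flow becomes
$$\dot x=-g-M^\top D\varepsilon+f,\qquad \dot y=-KD\varepsilon,\tag{7}$$
$$\dot q=\epsilon(p\cdot x-q),\qquad \dot J=\omega(p\cdot x-q)-K\epsilon J.\tag{8}$$

Let $E$ have columns $e_0$, $e_1+\frac12e_3$ and $e_2$, so that $(E^\top E)^{-1}=N$. Define the slow coordinates
$$X=NE^\top\frac{Kx-y}{K-1},\qquad w=p\cdot X-q,\qquad \bar X=(X_1,X_2)-uw,\qquad \zeta=(\bar X,w,J).$$
The range of $E$ is $\{b_3=b_4=0\}$, and $y-x=b+\varepsilon$. Hence
$$|x-EX|=O(|b|+|\varepsilon|).\tag{9}$$

*Step 3 (the remaining coordinates stay controlled).* Define $\mathcal L=H_{\rm f}+\frac12\varepsilon^\top D\varepsilon$ and
$$\psi=\frac{Kx_0-\gamma y_0+np_0(Kq-\bar y)}{Z},\qquad Z=K-\gamma^2+np_0^2(K-\gamma).$$
From (7) and $K\dot q-\dot{\bar y}=KJ/n$, we obtain
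$$\dot\psi=-K\iota^{1/2}x_0/Z.$$
Substituting $y_0=\gamma x_0+\varepsilon_0$ and $q=p\cdot X-w$ gives
$$Z(\psi-x_0)=-(\gamma+np_0^2)\varepsilon_0+np_0(K-1)(p_1X_1+p_2X_2-w)-p_0J/\epsilon.$$

Let $R_0=1+\max_{\bar\Omega}|\zeta|$ and $d_{\min}=\min_id_i$. Note that $d_{\min}\to\infty$ as $\iota\to0$. If $|\zeta|\le R_0$ and $\mathcal L\le\eta^4$, the last display gives $|\psi-x_0|\le C_1$ for an absolute constant $C_1$. Work in the region
$$\mathcal R=\{|\zeta|\le R_0,\ \mathcal L\le\eta^4,\ |\psi|\le2C_1\}.$$
On $\mathcal R$, we have $X=O(1)$ and $b_3,b_4,\varepsilon=O(\eta^2d_{\min}^{-1/2})$. Also $b_i=O(\iota|x|)$ for $i\le2$. For small $\iota$, (9) then gives
$$x=O(1),\qquad f=O(1),\qquad x=EX+O(\eta^2).$$

On the face $|\psi|=2C_1$, the variable $x_0$ has the sign of $\psi$, so $|\psi|$ strictly decreases. For $\mathcal L$, put $k=M^\top D\varepsilon$. As in Lemma A.5,
$$\begin{aligned}\dot{\mathcal L}&=-|g|^2+|k|^2-K|D\varepsilon|^2+(g-k)\cdot f\\&\le-\tfrac12|g|^2-\tfrac14|D\varepsilon|^2+2|f|^2\ \le\ -\tfrac12d_{\min}\mathcal L+2|f|^2.\end{aligned}$$
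Here we used $K\ge2$, $\|M\|_2^2\le3/2$ and $|g|^2\ge(d_3b_3)^2+(d_4b_4)^2$. For small $\iota$, the right-hand side is negative on the face $\mathcal L=\eta^4$. A trajectory can therefore leave $\mathcal R$ only through $|\zeta|=R_0$.

*Step 4 (slow dynamics).* By (7),
$$K\dot x-\dot y=K\big(-g+(I-M)^\top D\varepsilon+f\big).$$
We have $E^\top g=0$. Rows 3 and 4 of $(I-M)E$ vanish, and its other rows are $O(\iota)$. For $i\le2$,
$$\iota|d_i\varepsilon_i|\le(2\iota^2d_i\mathcal L)^{1/2}=O(\eta^2).$$
Finally,
$$H_{\rm s}=\tfrac12\iota^{1/2}x_0^2+\eta\Big[\tfrac{\alpha^2}8x_1^2+\tfrac12(v-2x_2)^2\Big].$$
On $\mathcal R$, it follows that
$$\dot X=-\kappa N\big(pJ+\eta(0,\nabla U)\big)+O(\eta^2),$$
where $\nabla U$ is evaluated at $(X_1,X_2)=\bar X+uw$. Combining this with (8) gives
$$\begin{aligned}\dot{\bar X}&=-\eta\omega\,\Gamma\nabla U+O(\eta^2),\\ \dot w&=-\omega J-\eta\omega\,u\cdot\nabla U+O(\eta^2),\\ \dot J&=\omega w+O(\eta^2).\end{aligned}\tag{10}$$
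Here $\Gamma=\sigma^{-1}\operatorname{diag}(\frac45,1)-uu^\top$. It is positive definite because $\frac45p_1^2+p_2^2<\sigma$.

*Step 5 (trapping).* Let $T_0=2\pi/\omega$. Start in $\mathcal R$ with $\zeta(0)\in\bar\Omega$. By (10), throughout $[0,T_0]$,
$$\bar X(t)=\bar X(0)+O(\eta),\qquad (w+iJ)(t)=e^{i\omega t}(w+iJ)(0)+O(\eta).\tag{11}$$
In particular, the trajectory stays in $\mathcal R$. Insert (11) into the order-$\eta$ terms of (10) and apply variation of constants. This yields
$$\zeta(T_0)=\zeta(0)-2\pi\eta\,\operatorname{diag}(\Gamma,1,1)\,\nabla\bar U(\zeta(0))+O(\eta^2).$$
Hence, for an absolute $c>0$,
$$\bar U(\zeta(T_0))\le\bar U(\zeta(0))-c\eta\,|\nabla\bar U(\zeta(0))|^2+O(\eta^2).$$

Since $\ell$ is regular, there is $\theta>0$ such that $|\nabla\bar U|\ge\theta$ on $\bar\Omega\cap\{\bar U\ge\ell-\theta\}$. For small $\eta$, we therefore have $\bar U(\zeta(T_0))<\ell$, whether or not $\bar U(\zeta(0))\ge\ell-\theta$. The displacement is $O(\eta)$, and $\bar\Omega$ is at positive distance from the wall. Thus $\zeta(T_0)\in\Omega$.

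Let $\mathcal O$ be the set where $\zeta\in\Omega$, $\mathcal L<\eta^4$, $|\psi|<2C_1$, and all entry-state deviations are smaller than one. This set is open and bounded. The time-$T_0$ map sends $\bar{\mathcal O}$ into $\mathcal O$.

To see that $\mathcal O$ is nonempty, fix $(\bar X,w,J)\in\Omega$ and take
$$x=E(0,\bar X+uw),\qquad \varepsilon=0,\qquad q=p\cdot x-w,\qquad \bar y=q+J/(n\epsilon),$$
with zero deviations. Then $\mathcal L=0$, the resulting $\zeta$ is within $O(\iota)$ of the chosen point, and $|\psi|\le C_1$.

By (11), during every period $x_1$ reaches $\bar X_1+R-O(\eta)\ge3/4$. This proves the claim for the flow.

*Step 6 (the stochastic algorithm).* Return to normalized weights, rescaling $T_0$ accordingly. Stop the iterates when they leave a fixed compact neighborhood of the set swept out by $\bar{\mathcal O}$ over one period. On that neighborhood, $F$ is Lipschitz and the noise in (5) is bounded.

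Fix $\theta'>0$. By Doob's inequality, the stopped martingale $\sum_t2\tau_t\Xi_t$ stays within $\theta'$ of zero with probability $1-O(\sum_t\tau_t^2/\theta'^2)$. On this event, Gronwall's inequality applies on each window of length $T_0$. It keeps the interpolated iterates within $O(\theta'+\max_t\tau_t)$ of the flow started at the beginning of that window. These constants may depend on the instance.

The time-$T_0$ image of $\bar{\mathcal O}$ is a compact subset of $\mathcal O$. For small $\theta'$ and large $c_2$, induction therefore shows that the iterates are never stopped and return to $\mathcal O$ after every window. They also reach $x_1\ge1/2$ within every window. Since $\sum_t\tau_t^2\to0$ as $c_2\to\infty$, the proof is complete. □

## B RELATED WORKS

**Bellman Residual Minimization.** Antos et al. (2008) introduced the difference-of-squares objective and related its linear solution to least-squares temporal-difference learning. Chen and Jiang (2019) related its solutions to fixed points of fitted Q-iteration. Those connections concern solutions, whereas Lemma 3.1 and Equation (4) concern the optimization path. The closest global guarantee is that of Kang and Jang (2025). They use the step-size ratio $1+(L/\rho)^2$, where $L$ and $\rho$ are the smoothness and inner PL constants. Lemma A.5 specializes their potential argument, and we claim no novelty for it. Theorem 5.1 needs no separation of time scales.

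**Time scales in minimax optimization.** For inner condition number $\kappa$, a ratio of order $\kappa^2$ suffices for reaching stationary points (Lin et al., 2020), and order $\kappa$ is the local threshold (Li et al., 2022). Mourrat (2026) shows that two-sided PL conditions alone do not force convergence. Ha (2026) uses a limit cycle to show that order $\kappa^2$ is necessary in nonconvex-PL games. These counterexamples are general games rather than MDPs. We know of no earlier result identifying an isolated, universally convergent ratio below such a threshold.

**Gradient temporal-difference methods.** Maei (2011) gives a sufficient step-size ratio for linear TDC in terms of the symmetric part of the TD matrix. Lim and Lee (2023) analyze related methods through changes of variables. The positive-damping argument in Lemmas A.1 and A.2 is the analogue for objective (2). The exact tabular stability set and its isolated point are, to our knowledge, new.

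**Techniques.** Smoothing a contraction norm in Appendix A.1 follows the idea of Chen et al. (2020). The root argument in Lemma A.3 is the mechanism of Beraha et al. (1975), and Step 5 of Appendix A.4 is first-order averaging (Sanders et al., 2007). Both are proved above in the form needed.
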